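# A SHARP THRESHOLD FOR ADAPTIVE DIRECTION SELECTION IN LINE DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soriano, Mitkovski, and Wiecek have suggested improving their line decomposition algorithm by selecting its directions adaptively. We determine how much adaptivity is needed before it pays off. We consider deterministic methods that observe only the exact minimizers on entire lines. Such a method must find one point within $\varepsilon$ of the efficient set of a smooth strongly convex problem with condition number $1/\varepsilon$, in a fixed dimension $n\ge3$. Let $L=\log(1/\varepsilon)$, and let $c,C$ be suitable constants depending on $n$. With at most $cL/\log L$ distinct directions, however chosen, $\Omega(L^{n-1})$ line searches are necessary, and the coordinate directions already achieve this order. With $CL/\log L$ directions, $O(L^{n-2})$ searches suffice. In $\mathbb R^3$, the complexity falls at this threshold from $\Theta(L^2)$ to $\Theta(L)$. For directions selected in batches of size $k$, where $L\le k\le\varepsilon^{-c}$, it falls from $\Theta(L^{n-1})$ to $\Theta(L)$ at $\Theta(L/\log k)$ batches. The lower bounds hold even for one objective.

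**Keywords.** Adaptive directions; Decision-space decomposition; Line search; Oracle complexity.

**2020 Mathematics Subject Classification.** 90C29, 90C25, 90C60.

## 1. INTRODUCTION

Decision-space decomposition replaces an optimization problem by subproblems on small parts of its feasible set. In the line decomposition of Soriano, Mitkovski, and Wiecek [1, 2], these parts are line segments. The efficient set of a multiobjective optimization problem (MOP) is assembled from the minimizers of the objectives on the segments, and the same procedure applies to a single objective.

The algorithm in [1] fixes its directions in advance. After experiments in $\mathbb R^3$, its authors conclude that the directions should depend on the objectives. They suggest trying one set of directions and using the outcome to select the next.

We ask how far this can improve line decomposition. We allow every deterministic rule for choosing directions, choosing anchor points, and combining the subproblem solutions. We require only one approximately efficient point. The restriction that remains is that the objectives are observed only through their minimizers on lines.

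Fix $n\ge3$, and consider smooth strongly convex problems with condition number at most $\kappa$. Our main lower bound, Theorem 4.1, concerns methods that select $b$ successive batches of $k$ directions, where $2\le k\le\kappa^c$, and perform $T$ line searches. Their worst-case error is at least
$$\exp\Big(-C\Big[\,b\log(k\log\kappa)+\frac{T}{\log^{n-2}\kappa}\Big]\Big).$$

Take $\kappa=1/\varepsilon$ and $L=\log(1/\varepsilon)$. The bound shows that $cL/\log L$ adaptively selected directions gain at most a constant factor over the coordinate directions. The factor $\log L$ here is not a loss in the proof. We give an algorithm that saves a factor of order $L$ in line searches with only $O(L/\log L)$ directions. It selects each new direction so that the region containing the solution casts a circular shadow on a fixed plane. One fixed set of directions in that plane can then be reused throughout. Theorem 5.1 collects the resulting thresholds.

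The closest earlier work concerns signs of derivatives. Gladin et al. [3] extend Nesterov's bisection method from a square to a hypercube, and Lemma 3.1 is a version of this idea. Karabag, Neary, and Topcu [4] obtain cutting planes from signs of derivatives in freely chosen directions, and Lemma 3.2 follows their approach. Anikin et al. [5] prove a lower bound of order $\log(1/\varepsilon)$ for gradient-sign queries. These papers do not give a trade-off between the numbers of adaptively selected directions and queries.

Our lower bound uses a resisting oracle in the sense of Nemirovsky and Yudin [6]. Hiding one binary search behind another is also the idea of the lower bound for planar Tarski fixed points in [7]. To turn the oracle's answers into a convex function, we use Rockafellar's construction for cyclically monotone maps [8] and an extension theorem of Azagra and Mudarra [9]. Convex interpolation is used for first-order lower bounds in [10].

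Section 2 defines the model. Section 3 develops the algorithms, and Section 4 proves the lower bounds. They are combined in Section 5, and Section 6 lists the remaining questions.

## 2. PRELIMINARIES

**2.1. Multiobjective optimization.** Fix $n\ge3$, $p\ge1$, and $X=[-1,1]^n$. We consider the problem
$$\min\ [f_1(x),\dots,f_p(x)]\quad\text{s.t. }x\in X.$$
A feasible point is *efficient* if no feasible point is at least as good in every objective and better in one. The efficient set is denoted by $\mathscr E(X)$. The class $\mathcal F_\kappa$ consists of the problems in which each objective belongs to $C^2(\mathbb R^n)$, has all Hessian eigenvalues in $[1,\kappa]$, and has its global minimizer in $X$.

All positive constants $c,C$, including those in asymptotic notation, depend only on $n$ and may change between occurrences. Norms are Euclidean, $B(x,r)$ is a closed ball, and $\mathbb B=B(0,1)$. We write $\operatorname{med}$ for the median of three numbers.

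**2.2. Line decomposition methods.**

**Definition 2.1.** A *line search* receives a line in $\mathbb R^n$ and returns the minimizer of each objective on that line. A *method* is a deterministic procedure that performs line searches, each chosen using the previous answers, and outputs a point $\hat x$. It has no other access to the objectives. Its *error* is the supremum of $\operatorname{dist}(\hat x,\mathscr E(X))$ over $\mathcal F_\kappa$.

**Definition 2.2.** A *$(b,k)$-method* works in at most $b$ batches. At the start of a batch, it selects at most $k$ directions using all previous answers. Within the batch, it adaptively searches any lines having these directions.

A method that uses at most $k$ distinct directions is a $(k,k)$-method, since a new batch can be opened whenever a new direction appears.

**Remark 2.1.** The subproblems in [1] minimize over the part of a line that lies in $X$. Their solutions are obtained by clipping our answers, so our lower bounds apply to them. The lower bounds also apply to the Hausdorff error of a nonempty output set, by selecting any of its points. Our algorithms use entire lines.

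**2.3. Auxiliary results.** We use two known theorems.

**Theorem 2.1** (John [11]). *For every convex body $P\subset\mathbb R^m$, there are a point $z$ and a symmetric positive definite matrix $M$ such that $z+M\mathbb B\subseteq P\subseteq z+mM\mathbb B$.*

We call $z+mM\mathbb B$ an *outer ellipsoid* of $P$.

**Theorem 2.2** ([9, Theorem 1.3 and Remark 1.2]). *Let $E\subseteq\mathbb R^n$, $\varphi:E\to\mathbb R$, $G:E\to\mathbb R^n$, and $M>0$ satisfy*
$$\varphi(x')-\varphi(x)-\langle G(x),x'-x\rangle\ge\frac1{2M}\|G(x')-G(x)\|^2\qquad(x,x'\in E).$$
*Then $\varphi$ extends to a convex function on $\mathbb R^n$ whose gradient is $M$-Lipschitz and equals $G$ on $E$.*

## 3. ADAPTIVE LINE DECOMPOSITION ALGORITHMS

In this section $\varepsilon$ is sufficiently small, $\kappa=1/\varepsilon$, and $L=\log(1/\varepsilon)$. We approximate the minimizer $x^*$ of $f=f_1$, which is efficient.

A search through $x$ in direction $d$ reveals the sign of $\langle\nabla f(x),d\rangle$. Let $x_{\mathcal A}$ denote the minimizer of $f$ on an affine subspace $\mathcal A$. For $\mathcal A'\subseteq\mathcal A$, the quadratic lower and upper bounds on $f$ give
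$$\|x_{\mathcal A'}-x_{\mathcal A}\|\le\sqrt\kappa\,\operatorname{dist}(x_{\mathcal A},\mathcal A').\tag{3.1}$$

We begin with nested bisection, which requires no adaptation of directions.

**Lemma 3.1.** *Let $\mathcal A$ have dimension $j\ge1$, and fix an orthonormal basis of its directions. Suppose a point of $\mathcal A$ within $D$ of $x_{\mathcal A}$ is known. For $0<\delta\le D$, a point of $\mathcal A$ within $\delta$ of $x_{\mathcal A}$ can be found with $O(\log^{j-1}(\kappa D/\delta))$ searches in these directions.*

*Proof.* One search suffices for $j=1$. For $j\ge2$, put the origin at the known point. We find each coordinate $t^*=(x_{\mathcal A})_i$ by bisection on $[-D,D]$.

Let $x(t)$ minimize $f$ on the slice $x_i=t$. By (3.1), it is within $4\sqrt\kappa D$ of $te_i$. The function $f(x(t))$ is $1$-strongly convex and has derivative $\partial_if(x(t))$. This derivative therefore has the sign of $t-t^*$ and absolute value at least $|t-t^*|$.

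By induction, approximate $x(t)$ within $\delta/(2j\kappa)$. One more search gives the sign of $\partial_if$ at the approximation. This sign is correct whenever $|t-t^*|>\delta/(2j)$. Hence the bisection interval stays within $\delta/(2j)$ of $t^*$, and $O(\log(2D/\delta))$ steps determine $t^*$ within $\delta/j$. □

The next lemma shows that a fixed set of directions can confine a point to a thin slab.

**Lemma 3.2.** *Let $2\le m\le n$ and $0<\theta\le1/2$. There is a set $S_\theta$ of $O(\theta^{1-m})$ directions in $\mathbb R^m$ with the following property. Let $z^*\in\mathbb B$ be unknown. Suppose each $z\in\mathbb B$ has an associated vector $\xi$ such that*
$$\langle\xi,z-z^*\rangle>0\quad\text{whenever }\|z-z^*\|>\theta/2.$$
*Then $O(\log(1/\theta))$ adaptively chosen signs of $\langle\xi,d\rangle$, with $d\in S_\theta$, determine a slab of half-width $m\theta$ containing $z^*$.*

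*Proof.* Put $\eta=1/(4m)$, and let $S_\theta$ be an $(\eta\theta/4)$-net of the unit sphere. We maintain a convex body $P\ni z^*$, initially $\mathbb B$. Take $z,M$ from Theorem 2.1, so $\|M\|\le1$. If $M$ has an eigenvalue at most $\theta$, then $P$ lies in the required slab.

Otherwise, for each $u$ in a fixed $(\eta/2)$-net of the sphere, choose $d\in S_\theta$ within $\eta\theta/4$ of $Mu/\|Mu\|$. The normalization of $M^{-1}d$ is within $\eta/2$ of $u$, so these normalizations form an $\eta$-net. Ask for the $O(1)$ signs of $\langle\xi,d\rangle=\langle M\xi,M^{-1}d\rangle$ at $z$.

Two unit vectors with the same signs on an $\eta$-net are within $2\eta$ of each other. Otherwise, a net point near their normalized difference would separate them. If $\xi\ne0$, we can therefore select a unit vector $a$ within $2\eta$ of $M\xi/\|M\xi\|$. If $\xi=0$, take any unit vector $a$.

Let $w=M^{-1}(z^*-z)$, so $\|w\|\le m$. Either $\|w\|\le1/2$, or $\|z-z^*\|>\theta/2$ and $\langle M\xi,w\rangle<0$. In both cases $\langle a,w\rangle\le1/2$. Imposing this inequality on $P$ removes a cap of the inner ellipsoid, and hence a fixed fraction of the volume. Before termination, $\operatorname{vol}P\ge\theta^m\operatorname{vol}\mathbb B$, which bounds the number of steps. □

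Both algorithms maintain a convex set $P\subset\mathbb R^m$ containing an unknown point. A *round* intersects $P$ with a slab containing that point. The slab has half-width at most $m\theta$ in coordinates where an outer ellipsoid of $P$ is $\mathbb B$. A round thus multiplies the volume by at most $C\theta$.

Put $\delta=\varepsilon/(2n\sqrt\kappa)$. Until $P$ lies within $\delta$ of a hyperplane, its outer ellipsoid has semi-axes greater than $\delta$, and its volume is at least $c\delta^m$. If $\theta$ is small and the initial diameter is $O(1)$, such a hyperplane is therefore found in
$$O\big(1+L/\log(1/\theta)\big)\ \text{rounds}.\tag{3.2}$$

**Proposition 3.1.** *For $C\le k\le1/\varepsilon$, there is a $(b,k)$-method with $b=O(L/\log k)$ that has error at most $\varepsilon$ and performs $O(L)$ searches.*

*Proof.* Take $\theta=k^{-1/n}$, so $|S_\theta|\le k$. In each round, apply Lemma 3.2 in the coordinates of the outer ellipsoid, with $\xi$ the gradient in these coordinates. A round uses one batch and $O(\log k)$ searches.

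By (3.2), we find a hyperplane within $\delta$ of the minimizer. Restrict $f$ to it and repeat in one dimension less. By (3.1), each restriction moves the minimizer by at most $\varepsilon/(2n)$, so every stage can start from a ball of radius $\sqrt n+1$. In dimension one, a single search finishes. □

To reduce the total number of directions, we reuse one set $S_\theta$ in every round. The following elementary fact makes this possible.

**Lemma 3.3.** *Let $\mathcal B\subset\mathbb R^2\times\mathbb R$ be an ellipsoid with semi-axes in $[\delta,6]$. There is $w\in\mathbb R^2$ such that $\pi(y,s)=y-sw$ maps $\mathcal B$ onto a disc of radius $r\in[\delta,6]$. Moreover, $\|\pi\|\le6/\delta$.*

*Proof.* Write $\mathcal B$ as a translate of $M^{1/2}\mathbb B$, where $M=\begin{pmatrix}M_0&a\\a^T&\alpha\end{pmatrix}$. Its image is an ellipse with matrix
$$\pi M\pi^T=(M_0-aa^T/\alpha)+\alpha(w-a/\alpha)(w-a/\alpha)^T.$$
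The Schur complement $M_0-aa^T/\alpha$ has eigenvalues $\beta_1\ge\beta_2$ in $[\delta^2,36]$. Let $u$ be a unit eigenvector for $\beta_2$, and take $w=a/\alpha+\sqrt{(\beta_1-\beta_2)/\alpha}\,u$. Then $\pi M\pi^T=\beta_1I$. The norm bound follows because $\mathcal B$ contains a ball of radius $\delta$. □

**Algorithm: Circular Shadow Algorithm**

*Initialize:* $P=[-1,1]^3$, $\theta=L^{-1/2}$, and $S_\theta$ in the plane of the first two coordinates.

*While* $P$ does not lie within $\delta$ of a plane:

1. Choose $w$ and $\pi$ by Lemma 3.3 for an outer ellipsoid of $P$.
2. Apply Lemma 3.2 in the resulting disc. At a point $z$, approximate the minimizer on $\mathcal A_z=\{x:\pi(x_1,x_2,x_3)=z\}$ within $\theta\delta^3/(72\kappa)$ by Lemma 3.1. Let $\xi$ consist of the first two components of $\nabla f$ at the approximation.
3. Intersect $P$ with the preimage under $\pi$ of the strip obtained.

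*Output:* the minimizer, computed within $\varepsilon/2$ by Lemma 3.1, on the product of the final plane with $\mathbb R^{n-3}$.

**Proposition 3.2.** *This algorithm has error at most $\varepsilon$, uses $O(L/\log L)$ distinct directions, and performs $O(L^{n-2})$ searches.*

*Proof.* We show that $P$ always contains $(x_1^*,x_2^*,x_3^*)$. Its outer ellipsoid has semi-axes in $[\delta,3\sqrt3]$, so Step 1 is valid.

Let $z^*=\pi(x_1^*,x_2^*,x_3^*)$, and let $\xi_0$ consist of the first two components of $\nabla f(x_{\mathcal A_z})$. This gradient is orthogonal to $\mathcal A_z$. Hence
$$\langle\xi_0,z-z^*\rangle=\langle\nabla f(x_{\mathcal A_z}),x_{\mathcal A_z}-x^*\rangle\ge\|x_{\mathcal A_z}-x^*\|^2\ge\frac{\delta^2}{36}\|z-z^*\|^2.$$
Since $\|\xi-\xi_0\|\le\theta\delta^3/72$, we have $\langle\xi,z-z^*\rangle>0$ whenever $\|z-z^*\|>\theta r/2$. Lemma 3.2 therefore applies after scaling the disc, and this scaling preserves $S_\theta$. In the coordinates of the outer ellipsoid, the preimage of the strip has half-width $2\theta$. Each iteration is thus a round, and there are $O(L/\log L)$ of them.

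All subspaces $\mathcal A_z$ of a round have the orthogonal directions $(w,1,0,\dots,0),e_4,\dots,e_n$. By (3.1), $\|x_{\mathcal A_z}\|\le\sqrt n+12\sqrt\kappa$, so each approximation costs $O(L^{n-3})$ searches. A round consequently uses one new direction and $O(L^{n-3}\log L)$ searches.

The fixed set $S_\theta$ has $O(\sqrt L)$ members. The output step uses $n-1$ further directions and $O(L^{n-2})$ searches. The error bound follows from (3.1). □

## 4. ERROR ANALYSIS

We now prove lower bounds on the error. All hard problems have $p$ equal objectives, so their efficient set is a single point. We first record a bound that holds without any restriction on directions.

**Proposition 4.1.** *If $\kappa\ge3$, every method performing at most $T$ searches has error at least $e^{-C(T+1)}$.*

*Proof.* Fix a smooth function $\zeta$ that is supported in the open unit ball and equals $1$ on $\frac12\mathbb B$. Choose $\eta\le1/4$ so that the Hessian of $\langle a,x\rangle\zeta(x)$ has norm at most $1/2$ when $\|a\|=\eta$.

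Maintain a function $F$ that equals $\frac12\|x-x^*\|^2$ plus a constant on a ball $B(x^*,r)$ containing no previous answer. Start with $F=\frac12\|x\|^2$ and $r=1$. Given a line, choose $a$ orthogonal to it, with $\|a\|=\eta$, so that $x^*+ra$ is at distance at least $\eta r$ from the line. Subtract $r\langle a,x-x^*\rangle\zeta((x-x^*)/r)$ from $F$, and answer according to the new function.

The invariant now holds on $B(x^*+ra,\eta r/2)$, and all Hessian eigenvalues remain in $[1/2,3/2]$. Treat the output as one more line passing through it, and take $2F$ as the objective. □

For the main bound, we construct two vector fields that depend on hidden functions. The *visible field* determines the answers and reveals the hidden functions slowly. The *true field* is orthogonal to each available direction at the same points as the visible field. On any sufficiently small finite set, it is the gradient of a convex function. When the directions change, we repeat the construction inside a smaller ball.

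**4.1. Coordinates and parameters.**

**Lemma 4.1.** *For every set $S$ of at most $k$ directions, $k\ge2$, there are orthonormal coordinates and nonempty finite sets $V_j\subset\mathbb R^{j-1}$, $1\le j\le n$, such that:*

1. *every member of $S$ is a multiple of some $(v,1)$ with $v\in V_n$;*
2. *for $j\ge2$, every difference of two members of $V_j$ is a multiple of some $(v,1)$ with $v\in V_{j-1}$;*
3. *all members of the sets $V_j$ have norm at most $K:=k^C$.*

*Proof.* Given $m$ unit vectors, a random unit vector has inner product at least $c/m$ in absolute value with all of them, with positive probability. Choose the last coordinate vector in this way for $S$. Scaling the members of $S$ to have last coordinate $1$ defines $V_n$. Repeat in the orthogonal complement with the nonzero differences of members of $V_n$, and continue. If there are no such differences, take the next set to be $\{0\}$. At each step the cardinality is at most squared. □

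Fix these coordinates and positive integers $\ell_1,\dots,\ell_{n-1}$. Put $\ell_n=0$, $N=\ell_1\cdots\ell_{n-1}$, $\tau_0=1$, and $Q_j=[-2j,2j]^j$. Define
$$R_j=(20nK)^j,\qquad\tau_j=\frac{\tau_{j-1}^4}{10^7n^3R_jN^69^{\ell_j}},\qquad H_j=6\cdot3^{\ell_j}\tau_j,$$
$$M_j=\frac{4R_j}{\tau_j},\qquad\lambda_j=\frac{31N^23^{\ell_j}\tau_j}{\tau_{j-1}^2}.$$
Substitution gives
$$M_j(2n\lambda_j)^2\le\frac1{32n(N+2)^2},\quad H_j+\tau_j\le\lambda_j\le\frac1{2n},\quad8nR_j\tau_j\le1,\quad4NK\tau_j\le\tau_{j-1}.\tag{4.1}$$

A *shift* at level $j$ is a function $\psi_j:\mathbb R^{j-1}\to[0,H_j]$ that vanishes outside $[-2j,2j]^{j-1}$ and has Lipschitz constant at most $5N^2H_j/\tau_{j-1}$. This constant is at most $1$. The shift $\psi_1$ is a number, and we always take $\psi_n=0$.

For $\psi\in[0,H_j]$, consider the increasing function
$$\Gamma_j(s;\psi)=s+R_j\operatorname{med}\{-1,(s-\psi)/\tau_j,1\}$$
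and its inverse
$$\Sigma_j(a;\psi)=\operatorname{med}\Big\{a-R_j,\ \frac{\tau_ja+R_j\psi}{\tau_j+R_j},\ a+R_j\Big\}.$$
The *reference field* on $\mathbb R^j$ is $\bar g^j(x)=(\Gamma_i(x_i;0))_{i\le j}$. Let $F_0$ be the separable convex function with $\nabla F_0=\bar g^n$ and $F_0(0)=0$.

**4.2. The visible field.** Given shifts, we define $\tilde g^j:\mathbb R^j\to\mathbb R^j$ recursively, starting from the empty field for $j=0$. For $x=(y,s)\in\mathbb R^{j-1}\times\mathbb R$, put
$$t=\Gamma_j(s;\psi_j(y)),\qquad\chi=\operatorname{med}\{0,3-4|t|/R_j,1\},$$
and
$$\tilde g^j(x)=\big(\chi\,\tilde g^{j-1}(y)+(1-\chi)\,\bar g^{j-1}(y),\ t\big).$$
Away from the graph of $\psi_j$, this field reveals only the side of the graph on which the point lies:
$$\tilde g^j(y,s)=(\bar g^{j-1}(y),\,s\pm R_j)\quad\text{if }\pm(s-\psi_j(y))\ge\tau_j.\tag{4.2}$$

Induction also gives
$$\tilde g^j=\bar g^j\text{ outside }Q_j,\qquad|\tilde g^j_i(x)-x_i|\le R_i,\qquad\operatorname{Lip}\tilde g^j\le\tau_j^{-2}.\tag{4.3}$$
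For the last bound, use $\operatorname{Lip}t\le3R_j/\tau_j$ and $\|\tilde g^{j-1}-\bar g^{j-1}\|\le R_j/10$. They give $\operatorname{Lip}\tilde g^j\le\tau_{j-1}^{-2}+5R_j/\tau_j\le\tau_j^{-2}$.

The adversary keeps shifts $\psi_i^-\le\psi_i^+$ as bounds and narrows them over time. The shifts between the bounds are called *remaining*. A *probe* $x\in\mathbb R^j$ is *settled* if all remaining shifts give the same restriction of $\tilde g^j$ to $B(x,\tau_j)$.

**Proposition 4.2.** *For $1\le j\le n-1$, the adversary can settle any $\ell_1\cdots\ell_j$ probes in $\mathbb R^j$, presented one at a time, while keeping $\psi_1^+-\psi_1^-\ge6\tau_1$.*

*Proof.* For $j=1$, start with $[0,H_1]$. Retain the lower third of the interval if the probe is at or above its midpoint, and the upper third otherwise. Before each step, the length is at least $18\tau_1$. The probe is thus at distance at least $3\tau_1$ from the retained third, and (4.2) settles it. The final length is at least $6\tau_1$.

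Let $j\ge2$. The adversary for level $j-1$ controls the lower shifts. At level $j$, start with
$$\psi^-=0,\qquad\psi^+(y)=H_j\operatorname{med}\{0,2-\operatorname{dist}(y,Q_{j-1}),1\}.$$
Write the probes as $(y_t,s_t)$. Put $\rho=\tau_{j-1}/(4N)$ and $\beta_t(y)=\operatorname{med}\{0,2-\|y-y_t\|/\rho,1\}$.

Join two indices when their points $y_t$ are within $2\rho$ of each other. Let $\mathcal C_t$ be the component of $t$ in the resulting graph on $\{1,\dots,t\}$. Since there are at most $N$ probes and $\tau_j\le\rho$,
$$B(y_t,\tau_j)\subseteq B(y_{t'},\tau_{j-1}/2)\qquad(t'\in\mathcal C_t).\tag{4.4}$$
Call $t$ *early* if $|\mathcal C_t|\le\ell_j$ and every $y_{t'}$ with $t'\in\mathcal C_t$ is within distance $1$ of $Q_{j-1}$.

*Early probes.* If $s_t$ is at or above the midpoint of $[\psi^-(y_t),\psi^+(y_t)]$, lower $\psi^+$ by $\frac23\beta_t(\psi^+-\psi^-)$. Otherwise, raise $\psi^-$ by this amount.

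Every previous probe that changed the bounds at $y_t$ belongs to $\mathcal C_t$. It was early, because its own component was contained in $\mathcal C_t$. The gap at $y_t$ before the update was therefore at least $3^{1-\ell_j}H_j=18\tau_j$. After the update, $s_t$ is at distance at least $3\tau_j$ from the interval between the bounds. Shifts are $1$-Lipschitz, so (4.2) settles the probe.

*Other probes.* Lower $\psi^+$ by $\beta_t(\psi^+-\psi^-)$. This fixes $\psi_j$ on $B(y_t,\tau_j)$, and it remains to fix $\tilde g^{j-1}$ on that ball.

If the component contains a point farther than $1$ from $Q_{j-1}$, this field is already fixed by (4.3) and (4.4). Otherwise $|\mathcal C_t|>\ell_j$. If no member of $\mathcal C_t$ has yet been forwarded to the adversary for level $j-1$, forward $y_t$ as a probe. In either case, (4.4) shows that the field is fixed on the ball.

The components $\mathcal C_t$ at the times of forwarding are pairwise disjoint, and each has more than $\ell_j$ members. Hence at most $\ell_1\cdots\ell_{j-1}$ probes are forwarded. Finally, each update increases the larger Lipschitz constant of $\psi^\pm$ by at most $H_j/\rho$. Both constants remain at most $H_j+NH_j/\rho\le5N^2H_j/\tau_{j-1}$, so the bounds are shifts. □

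**4.3. The true field.** The visible field need not be monotone. We replace it by a field whose coordinatewise inverses depend only weakly on position.

**Definition 4.1.** A field $g:\mathbb R^j\to\mathbb R^j$ is *regular* if there are functions $\sigma_i:\mathbb R\times\mathbb R^j\to\mathbb R$, $i\le j$, such that $x_i=\sigma_i(g_i(x),x)$ and:

- (a) the difference quotients of $\sigma_i(\cdot,x)$ lie in $[1/M_i,1]$, and $|\sigma_i(a,x)-a|\le R_i$;
- (b) $|\sigma_i(a,x)-\Sigma_i(a;0)|\le\lambda_i$, and $\sigma_i(a,\cdot)$ is $(j+1)\lambda_i$-Lipschitz;
- (c) $\sigma_i(\cdot,x)=\Sigma_i(\cdot;0)$ for $x\notin Q_j$.

Each component $g_i$ of a regular field is $2M_i$-Lipschitz. By (4.1), a regular field therefore has all three properties in (4.3).

**Proposition 4.3.** *For every choice of shifts and every $j\le n$, there is a regular field $g^j$ such that*
$$|\langle\tilde g^j(x)-g^j(x),(v,1)\rangle|\le\tfrac12|\langle g^j(x),(v,1)\rangle|\qquad(x\in\mathbb R^j,\ v\in V_j).\tag{4.5}$$
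*Both fields vanish at a point $z^j\in[0,1]^j$ whose first coordinate is $R_1\psi_1/(R_1+\tau_1)$.*

*Proof.* We use induction, starting from the empty field. Write $g,\tilde g$ for the fields at level $j-1$, and omit the subscript $j$ from $R,\tau,\psi$. We will use the following bound. If $y\in[-2j,2j]^{j-1}$ and $|\xi_i-y_i|\le R_i$ for $i<j$, then
$$|\langle\xi,v\rangle|\le2nKR_{j-1}=R/10\qquad(v\in V_j).\tag{4.6}$$

For $v\in V_j$, define
$$a_v=-\langle g(y),v\rangle,\qquad\eta_v=\langle g(y)-\tilde g(y),v\rangle.$$
By Lemma 4.1 and the induction hypothesis, $|\eta_v-\eta_{v'}|\le\frac12|a_v-a_{v'}|$. Using the extension formulas of McShane [12], put
$$u_y(a)=\operatorname{med}\Big\{\max_v\big(\eta_v-\tfrac12|a-a_v|\big),\ 0,\ \min_v\big(\eta_v+\tfrac12|a-a_v|\big)\Big\}.$$
Then $u_y(a_v)=\eta_v$. This function is $\frac12$-Lipschitz in $a$ and $3K\tau_{j-1}^{-2}$-Lipschitz in $y$. It vanishes identically when $g(y)=\tilde g(y)$, which includes every $y\notin Q_{j-1}$. By (4.6), it also vanishes for $|a|\ge R/2$. Thus $a\mapsto a+u_y(a)$ is an increasing bijection that maps $[-R/2,R/2]$ onto itself.

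Define
$$\sigma'_j(a,y)=\Sigma_j(a+u_y(a);\psi(y)).$$
On $[-R/2,R/2]$, the function $\Sigma_j(\cdot;\psi)$ is affine with slope $\tau/(\tau+R)$ and takes values in $[-1,1]$. It follows that $\sigma'_j$ satisfies (a) and differs from $\Sigma_j(\cdot;0)$ by at most $H_j+\tau\le\lambda_j$. Its Lipschitz constant in $y$ is at most
$$\frac{5N^2H_j}{\tau_{j-1}}+\frac{3K\tau}{R\,\tau_{j-1}^2}\le\lambda_j.$$
It equals $\Sigma_j(\cdot;0)$ when $y\notin[-2j,2j]^{j-1}$.

For $i<j$, let $\sigma_i'$ be the functions associated with $g$. With $\beta(s)=\operatorname{med}\{0,2-|s|,1\}$, set
$$\sigma_i(a,(y,s))=\beta(s)\,\sigma_i'(a,y)+(1-\beta(s))\,\Sigma_i(a;0)\qquad(i\le j).$$
These functions satisfy (a)–(c), because the cutoff adds at most $\lambda_i$ to the Lipschitz constant. They define the regular field $g^j$.

Outside $Q_j$, both fields equal $\bar g^j$, so (4.5) holds. Let $x=(y,s)\in Q_j$, and let $t$ and $a$ be the last components of $\tilde g^j(x)$ and $g^j(x)$.

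If $|t|\le R/2$, then $|s|\le1$ and $\chi=\beta(s)=1$. Therefore
$$\tilde g^j(x)=(\tilde g(y),t),\qquad g^j(x)=(g(y),a),\qquad t=a+u_y(a).$$
Inequality (4.5) becomes $|u_y(a)-u_y(a_v)|\le\frac12|a-a_v|$, which holds.

If $|t|>R/2$, then $\sigma'_j(t,y)=s$. If in addition $\beta(s)<1$, then $|s|>1$ and $\Sigma_j(t;0)=s$. Hence $a=t$. By (4.6), the left side of (4.5) is at most $R/5$, and the right side is at least $\frac12(R/2-R/10)=R/5$.

Finally, take $z^j=(z^{j-1},\Sigma_j(0;\psi(z^{j-1})))$. At this point $t=0$ and $u_y\equiv0$, so both fields vanish. □

A regular field need not be a gradient, but $N+1$ of its values cannot reveal this.

**Proposition 4.4.** *Let $g$ be regular on $\mathbb R^n$, and let $|Y|\le N+1$. There is a $\frac1{16}$-strongly convex function $h$ with $65\tau_n^{-4}$-Lipschitz gradient such that $h=F_0$ outside $Q_n$ and $\nabla h=g$ on $Y$.*

*Proof.* Put $\Omega=\mathbb R^n\setminus Q_n$ and
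$$W(x,x')=\langle g(x),x'-x\rangle+\tfrac1{16}\|x'-x\|^2.$$
Consider a sequence $x^0,\dots,x^q$ with $q\le N+2$, such that either $x^q=x^0$ or both endpoints lie in $\Omega$. We first show that
$$\sum_{t<q}W(x^t,x^{t+1})\le F_0(x^q)-F_0(x^0).\tag{4.7}$$

Write $\Delta$ for forward differences in $t$, and let $D^2=\sum_t\|\Delta x^t\|^2$. Fix a coordinate $i$, and put
$$s_t=x_i^t,\qquad a_t=g_i(x^t),\qquad s_t'=\sigma_i(a_t,x^0),\qquad\eta_t=s_t-s_t'.$$
In both cases $\eta_0=\eta_q=0$. By (b), $|\eta_t|\le2n\lambda_i\sqrt q\,D$, so $\|\eta\|\le2n\lambda_iqD$.

Let $\Phi$ be a primitive of the inverse of $\sigma_i(\cdot,x^0)$. It is $1$-strongly convex, its derivative is $M_i$-Lipschitz, and $\Phi'(s_t')=a_t$. Thus $\Phi(s'_{t+1})-\Phi(s'_t)-a_t\Delta s'_t$ is at least both $\frac12(\Delta s_t')^2$ and $\frac1{2M_i}(\Delta a_t)^2$. Averaging these bounds and summing gives
$$\sum_ta_t\Delta s_t'\le\Phi(s_q)-\Phi(s_0)-\tfrac14\|\Delta s'\|^2-\tfrac1{4M_i}\|\Delta a\|^2.$$
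Summation by parts gives
$$\sum_ta_t\Delta\eta_t\le\|\eta\|\,\|\Delta a\|\le M_i\|\eta\|^2+\tfrac1{4M_i}\|\Delta a\|^2.$$
Also, $\|\Delta s'\|^2\ge\frac12\|\Delta s\|^2-4\|\eta\|^2$. Combining these estimates, we obtain
$$\sum_ta_t\Delta s_t\le\Phi(s_q)-\Phi(s_0)-\tfrac18\|\Delta s\|^2+2M_i\|\eta\|^2.$$
By (4.1), the last term is at most $D^2/(16n)$. The increments of $\Phi$, summed over $i$, equal $F_0(x^q)-F_0(x^0)$. Indeed, they vanish for a closed sequence, and (c) applies in the other case. Summing over $i$ proves (4.7).

We may assume $Y\subseteq Q_n$. Following [8], set $\varphi=F_0$ on $\Omega$, and for $y\in Y$ set
$$\varphi(y)=\sup\Big\{F_0(x^0)+\sum_{t<q}W(x^t,x^{t+1}):\ x^0\in\Omega,\ x^1,\dots,x^q\in Y,\ x^q=y\Big\}.$$
By (4.7), deleting a simple cycle does not decrease the sum. Sequences without repetitions therefore suffice. Appending any $x'\in\Omega$ and applying (4.7) shows that $\varphi(y)+W(y,x')\le F_0(x')$. In particular, $\varphi$ is finite. Together with its definition and the case $q=1$ of (4.7), this gives
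$$\varphi(x')\ge\varphi(x)+W(x,x')\qquad(x,x'\in\Omega\cup Y).$$

Let $\varphi_1=\varphi-\frac1{32}\|x\|^2$ and $G=g-x/16$. Since $\operatorname{Lip}G\le2\tau_n^{-2}$,
$$\varphi_1(x')-\varphi_1(x)-\langle G(x),x'-x\rangle\ge\frac1{32}\|x'-x\|^2\ge\frac{\tau_n^4}{128}\|G(x')-G(x)\|^2.$$
Apply Theorem 2.2 with $M=64\tau_n^{-4}$, and add $\frac1{32}\|x\|^2$ to the extension. □

**4.4. Changing the directions.** The constants $R_j$ and $\tau_1^{-1}$ are polynomial in $k$, $N$, and $3^{\ell_1}$, with no further dependence on $\ell_2,\dots,\ell_{n-1}$. This will allow us to restart the construction after a modest reduction in radius.

**Theorem 4.1.** *There are constants $c,C>0$, depending only on $n\ge3$, with the following property. Let $p\ge1$, $b\ge1$, and $2\le k\le\kappa^c$. Every $(b,k)$-method performing at most $T$ searches has error at least*
$$\exp\Big(-C\Big[\,b\log(k\log\kappa)+\frac{T}{\log^{n-2}\kappa}\Big]\Big).$$

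*Proof.* Choose
$$\ell_1=\lceil\log(k\log\kappa)\rceil,\qquad\ell_2=\dots=\ell_{n-1}=\lceil c_1\log\kappa\rceil,$$
where $c_1$ is a small constant. Taking $c$ sufficiently small relative to $c_1$ ensures that $\kappa$ is large and $\ell_1\le\ell_2\le2c_1\log\kappa$. Put
$$A_0=\sum_{i=1}^n(3n+R_i),\quad\gamma=\frac{\tau_1}{N+1},\quad A=\frac{A_0}\gamma,\quad\Lambda_0=65\tau_n^{-4},\quad\Lambda=\Lambda_0+512A^2.$$
We have $\log N\le C\ell_1$. The definitions in Section 4.1 therefore give
$$\gamma^{-1},\,A\le e^{C\ell_1},\qquad\Lambda\le e^{C\ell_2},$$
with $C$ independent of $c_1$. Fix $c_1$ so that $\Lambda\le\kappa/256$.

Divide each batch into consecutive *phases* of $N$ searches, the last of which may be shorter. There are at most $b+T/N$ phases. Between phases, we maintain a function $F$, its minimizer $x^*$, and a ball $B=B(x^*,r)\subseteq X$ satisfying the following conditions.

1. The function $F$ is $\frac1{64}$-strongly convex and has $\Lambda$-Lipschitz gradient.
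2. Every previous answer minimizes $F$ on its line and lies outside $B$.
3. On $B$, the function $F$ is $\frac1{16}$-strongly convex, its gradient is $\Lambda_0$-Lipschitz, and $\|\nabla F\|\le Ar$.

Initially, take $F=\frac12\|x\|^2$ and $r=1$.

*Step 1: Inserting the reference function.* At the start of a phase, use the coordinates of Lemma 4.1 for the current batch. Put the origin at $x^*$, and normalize $F(0)=0$. Let $\nu=r/(768n^2A)$ and
$$U_0(x)=F_0(x)-\tfrac{63}{128}\sum_i(|x_i|-3n)_+^2,\qquad U(x)=\frac{r^2}{128}+\nu^2U_0(x/\nu).$$
The function $U_0$ is nonnegative and $\frac1{64}$-strongly convex. Its gradient is $\Lambda_0$-Lipschitz and satisfies $\|\nabla U_0(x)\|\le A_0+\|x\|/64$.

Put $\delta=r^2/256$. On the boundary of $B$,
$$F-U\ge\frac{r^2}{32}-\frac{r^2}{64}-A_0\nu r>\delta.$$
On the cube $Z=\nu[-3n,3n]^n\subset B$, we have $F\le3n^2\nu Ar=\delta$, and hence $U-F\ge\delta$.

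Let $\omega$ be the convex $C^1$ function that equals $0$ for $t\le-\delta$, equals $(t+\delta)^2/(4\delta)$ for $|t|\le\delta$, and equals $t$ for $t\ge\delta$. Define $F^+=F+\omega(U-F)$ on $B$, and $F^+=F$ elsewhere. Then $F^+=F$ near the boundary of $B$, and $F^+=U$ on $Z$. Almost everywhere in $B$,
$$\nabla^2F^+=(1-\omega')\nabla^2F+\omega'\nabla^2U+\omega''(\nabla U-\nabla F)(\nabla U-\nabla F)^T.$$
Here $0\le\omega''\le128/r^2$ and $\|\nabla U-\nabla F\|\le2Ar$. Thus $F^+$ satisfies condition 1.

*Step 2: Answering the searches.* For each choice of shifts, let $\tilde G(x)=\nu\tilde g^n(x/\nu)$ on $Z$, and let $\tilde G=\nabla F^+$ elsewhere. This field is continuous by (4.3). Start a new copy of the adversary of Proposition 4.2 with $j=n-1$.

A requested line has a direction $d=(v,1)$ with $v\in V_n$. After scaling by $1/\nu$, it meets the hyperplane $x_n=0$ at a point $(y,0)$. Submit the probe $y$.

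Since $\psi_n=0$, formula (4.2) shows that $\tilde g^n$ is independent of the shifts where $|x_n|\ge\tau_n$. At the other points of the scaled line, the first $n-1$ coordinates lie in $B(y,K\tau_n)\subseteq B(y,\tau_{n-1})$. All remaining shifts therefore give the same restriction of $\tilde G$ to the requested line.

Along this line, $\langle\tilde G,d\rangle$ is continuous and tends to $-\infty$ and $+\infty$ at the two ends. Return one of its zeros as the answer.

*Step 3: Closing the phase.* The remaining values of $\psi_1$ allow the first coordinate of $z^n$ to range over an interval of length at least $3\tau_1$. Mark the answers of this phase and, if this is the last phase, the output. At most $N+1$ points are marked, and $2\gamma(N+1)=2\tau_1$. We can therefore choose remaining shifts such that
$$\|z^n-x/\nu\|>\gamma\quad\text{for every marked point }x.$$

Apply Proposition 4.4 to $g^n$, with $Y$ consisting of $z^n$ and the scaled answers of this phase. Define the new $F$ to be $r^2/128+\nu^2h(x/\nu)$ on $Z$, and $F^+$ elsewhere. It agrees with $F^+$ outside $\nu Q_n$, so condition 1 holds.

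By (4.5), $\langle\tilde g^n,d\rangle=0$ implies $\langle g^n,d\rangle=0$. Hence every answer of this phase minimizes the new $F$ on its line. Earlier answers remain valid because the gradient has not changed outside $B$.

The new minimizer is $\nu z^n$. Take the new radius $r'=\gamma\nu$. The new ball lies in $\nu Q_n$ and contains no answer, so condition 2 holds.

Each $\partial_ih$ is increasing in $x_i$ and equals $\Gamma_i(x_i;0)$ for $|x_i|>2n$. Consequently, $\|\nabla h\|\le A_0$ on $Q_n$. On the new ball, this gives $\|\nabla F\|\le\nu A_0=Ar'$, and condition 3 follows.

*Step 4: The final problem.* In each phase,
$$\frac{r'}r=\frac{\gamma}{768n^2A}\ge e^{-C\ell_1}.$$
The output lies outside the final ball. Its distance from the minimizer is therefore at least $\exp(-C\ell_1(b+T/N))$. Since $N\ge\ell_1(c_1\log\kappa)^{n-2}$, this is the claimed bound.

It remains to smooth $F$. Mollification preserves its Hessian bounds and changes its gradient arbitrarily little at the finitely many answers and at the minimizer. Restore the gradients at these points by adding affine functions multiplied by fixed smooth cutoffs with disjoint supports. For a sufficiently fine mollification, the correction has Hessian norm at most $1/128$.

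After multiplication by $128$, the resulting $C^\infty$ function has Hessian eigenvalues in $[1,128\Lambda+1]\subseteq[1,\kappa]$. It has the same minimizer and produces the same answers. Take all $p$ objectives equal to it. □

**Remark 4.1.** The single-objective experiments in [1] finish by comparing objective values at several candidates. Suppose a method may output $J$ candidates and is credited with the closest one. Using $\tau_1/(N+J)$ in place of $\gamma$ in the last phase shows that the bound of Theorem 4.1 decreases by a factor of at most $J$.

## 5. THE THRESHOLD FOR ADAPTIVE SELECTION

Let $\kappa=1/\varepsilon$ and $L=\log(1/\varepsilon)$. Denote by $T^*(k)$ the least worst-case number of searches among methods that have error at most $\varepsilon$ and use at most $k$ distinct directions. Define $T^*(b,k)$ in the same way for $(b,k)$-methods.

**Theorem 5.1.** *Fix $n\ge3$ and $p\ge1$. There are constants $0<c<C$, depending only on $n$, such that the following hold for all sufficiently small $\varepsilon$.*

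*(i) For the total number of directions,*
$$T^*(k)=\begin{cases}\Theta(L^{n-1})&\text{if }n\le k\le cL/\log L,\\ O(L^{n-2})&\text{if }k\ge CL/\log L,\\ \Theta(L)&\text{if }k\ge CL.\end{cases}$$
*For $n=3$, we have $T^*(k)=\Theta(L)$ for every $k\ge CL/\log L$.*

*(ii) For batches of size $k$ with $L\le k\le\varepsilon^{-c}$,*
$$T^*(b,k)=\begin{cases}\Theta(L^{n-1})&\text{if }1\le b\le cL/\log k,\\ \Theta(L)&\text{if }b\ge CL/\log k.\end{cases}$$

*Proof.* By Theorem 4.1, a $(b,k)$-method with error at most $\varepsilon$ satisfies
$$L\le C_1\big(b\log(kL)+T/L^{n-2}\big),$$
where $C_1$ depends only on $n$. In the first case of (i), take $b=k$. In the first cases of both (i) and (ii), we then have $b\log(kL)\le2cL$. For $c\le1/(4C_1)$, it follows that $T\ge L^{n-1}/(2C_1)$. Lemma 3.1, applied with the coordinate directions, gives the matching upper bound.

Proposition 3.2 gives the second case of (i). Proposition 3.1 gives the upper bound in the second case of (ii). With a constant batch size, it also gives the upper bound in the third case of (i), since $O(L)$ searches use $O(L)$ directions. Proposition 4.1 supplies every lower bound of order $L$. □

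## 6. CONCLUSION

We have located, up to a constant factor, the amount of adaptivity at which direction selection begins to improve deterministic line decomposition. In a fixed dimension $n\ge3$, with condition number $1/\varepsilon$, the threshold is of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ distinct directions. Below it, no selection rule improves the worst-case order of nested bisection along the coordinates. Above it, a full logarithmic factor can be saved.

Several questions remain. For $n\ge4$, we have not determined the exact order of $T^*(k)$ between $CL/\log L$ and $CL$ directions. Our hard problem depends on the method's queries, so the lower bounds do not cover randomized methods. They also exclude methods that use objective values or gradients to guide their searches. Finally, our algorithms compute one efficient point, and approximating the whole efficient set may impose further requirements on the directions.
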